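# The Exact Time-Space Exponent of Monotone Inference on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a graphical model can be processed within a given memory, for two classes of computations. The first consists of straight-line programs over positive semirings (sum-product, max-product, min-sum, Boolean), which neither subtract nor branch on the data. The second consists of refutations that learn no-goods made of assignments and bounds. For every fixed primal graph $G$ we define a computable piecewise linear function $\tau_G$ that falls from the tree-depth of $G$ to its tree-width plus one. With domains of size $K$ and memory $O(K^s)$, an AND/OR search that splits domains into blocks takes time $O(K^{\tau_G(s)})$. In both classes this worst-case time is optimal up to a factor polylogarithmic in $K$. For integer $s$, splitting domains can lower the exponent by a factor approaching $s+1$ relative to conditioning on whole variables. For sum-product programs we also prove optimality up to polynomials, simultaneously for all graphs and all domain sizes.

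## 1 Introduction

Exact reasoning in graphical models has two classical operating points. Depth-first search of an AND/OR tree needs almost no memory and takes time exponential in the depth of a legal tree. Search of the AND/OR graph, like variable elimination, takes time and memory exponential in the tree-width [Dechter2004]. Practical memory budgets usually lie in between, and many schemes have been designed for them [Darwiche2001, Dechter & El Fattah2001, Mateescu & Dechter2005, Deeds et al.2025]. These schemes give upper bounds, and they leave the underlying question open. Given a graph and a memory budget, what is the least possible time, and does some form of AND/OR search achieve it?

This paper answers the question for monotone computations. Fix the scopes of the model and let the domain size $K$ grow. We show that the best time with $O(K^s)$ registers is $K^{\tau_G(s)}$, up to polylogarithmic factors, where $\tau_G(s)$ is the minimum of finitely many linear programs determined by the primal graph $G$. The lower bound holds for every straight-line program over a positive semiring, including monotone Boolean circuits. It also holds for refutations with interval no-goods, which may be tailored to the instance and so may use dynamic variable ordering, backjumping, restarts and any policy for forgetting.

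The optimal algorithm is an AND/OR search whose OR nodes may select a block of values for a variable instead of a single value. This freedom matters. At memory $K^s$ with integer $s$, it can reduce the time exponent by a factor arbitrarily close to $s+1$, and never by more. The characterization also gives a sharp form, within these models, of Dechter's remark that tree-width time requires tree-width memory. On grids of width $w$, memory $O(K^w)$ allows time $O(K^{w+1})$, while at memory $K^{w-\varepsilon}$ the time exponent grows without bound with the length of the grid.

The lower bound extracts a search strategy from an arbitrary computation. We follow a random assignment through the computation and repeatedly halve the time axis. Knowing the current time interval reveals part of the assignment, and the entropy left in a variable tells us how large its blocks should be. The memory bound limits the size of the caches, and the time bound limits the total amount of splitting.

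Section 2 fixes the models. Section 3 defines $\tau_G$, states the main theorem and gives the algorithm. Section 4 contains the entropy argument, and Section 5 applies it to programs and refutations. Section 6 treats small domains, Section 7 describes the shape of the tradeoff, and Section 8 discusses related work.

## 2 Preliminaries and Background

A **graphical model** has a set $V$ of $n$ variables with domain $[K]=\{0,\dots,K-1\}$, where $K\ge2$, a set $E$ of $m$ nonempty scopes covering $V$, and a table $f_e$ on $[K]^e$ for each $e\in E$. We write $\mathcal H=(V,E)$. The primal graph $G$ joins variables that share a scope. We assume that it is connected, since components can be processed separately. The query is

$$Z=\bigoplus_{x\in[K]^V}\ \bigotimes_{e\in E}f_e(x_e)$$

over a commutative semiring. The semiring is **positive** if $0\neq1$, a sum is $0$ only when both terms are $0$, and a product is $0$ only when some factor is $0$. Examples are sum-product and max-product on the nonnegative reals, min-sum, and the Boolean semiring. In the Boolean case the model is a **constraint network**, which is inconsistent when $Z=0$.

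**Programs.** A program has $S$ registers and $T$ steps, numbered from $0$. A step writes to one register either a table entry, a constant, or the sum or product of two registers. The last step must produce $Z$ for all tables. The program may depend arbitrarily on $\mathcal H$ and $K$. The input tables are read-only and are not counted as memory.

**Refutations.** A *box* is a product of intervals, one for each variable. A refutation of a constraint network has $S$ registers, which hold boxes (no-goods), and $T$ steps. A step writes either an axiom $\{x:x_e=a\}$ with $f_e(a)=0$, or any box contained in the union of two boxes in the registers. The last step writes $[K]^V$. For example, the no-good learned at a dead-end is obtained by merging the no-goods of the $K$ values in order.

In both models, if step $c'$ reads the result of step $c$, we call $c$ an *operand* of $c'$. That result is in a register after each of the steps $c,\dots,c'-1$.

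**Graph parameters.** A tree-decomposition $(\mathcal T,\chi)$ of $G$ assigns bags $\chi(t)\subseteq V$ to the nodes of a tree so that every edge lies in a bag and the bags containing any variable form a nonempty subtree. The tree-width $w^*$ is the least possible size of a largest bag, minus one. A *legal tree* is a rooted tree on $V$ in which the ends of every edge of $G$ lie on a common path from the root. The tree-depth $td(G)$ is the least possible number of nodes on a longest such path.

A *separation* of a graph is a pair $(W_1,W_2)$ of sets covering its vertices, with no edge between $W_1\setminus W_2$ and $W_2\setminus W_1$. It is *proper* if both differences are nonempty. Its *separator* is $W_1\cap W_2$. Its two *sides* are the graphs induced by $W_1$ and $W_2$, with the separator made into a clique.

The **$k$-tree-depth** $td_k$ [Rambaud2025] is the largest graph parameter satisfying three rules:

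- $td_k$ of the empty graph is $0$;
- $td_k(G)\le1+td_k(G-v)$ for every vertex $v$;
- for every separation whose separator has fewer than $k$ vertices, $td_k(G)$ is at most the larger of the values on the two sides.

In particular $td_1=td$. For a function $u$ on $V$ we write $u(A)=\sum_{v\in A}u(v)$. Logarithms have base 2 unless another base is shown.

## 3 Search Plans with Split Domains

A plan gives each variable a weight in $[0,1]$. Weight $u$ means that the variable is currently confined to a block of about $K^u$ values. Thus a variable of weight 1 is unrestricted, and a variable of weight 0 is instantiated.

DEFINITION **1 (plan)** *A plan for $G$ is a rooted binary tree in which each node $p$ carries a graph $G_p$ on a set $V_p\subseteq V$ and weights $u_p:V\to[0,1]$, such that:*

1. *The root carries $G$. The children of an inner node $p$ carry the two sides of a proper separation of $G_p$, whose separator is denoted $A_p$.*
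2. *The weights of a child are pointwise at most those of its parent.*
3. *Every leaf $p$ has $u_p(V_p)=0$.*

*The space of the plan is the maximum of $u_p(A_p)$ over inner nodes, or $0$ if there are none. Its cost is the maximum of $n-u_p(V)$ over leaves. The plan is integral if all weights are $0$ or $1$. We let $\tau_G(s)$ be the least cost of a plan of space at most $s$.*

**Example 1** *Let $G$ be the path $1,2,\dots,8$ and let $s=1/2$. Separate at variable 4. Separate the left part at 2 and then at 3. Separate the right part at 6, and its two parts at 5 and at 7. Lower the weight of a variable to $1/2$ when it is used as a separator, and zero the weights of the two variables at each leaf. The most expensive leaf is $\{7,8\}$, with cost $2+\frac12+\frac12=3$. An integral plan of space at most $1/2$ has space $0$, and it costs at least $td(G)=4$ by Proposition 2 below.*

The main result says that plans describe the tradeoff exactly.

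THEOREM **1** *For every $\mathcal H$ there is a constant $C$ such that the following holds for all $K\ge C$ and $S\ge1$, where $s=\log_KS$.*

1. *Over every commutative semiring, some program with at most $CS$ registers computes $Z$ in at most $CK^{\tau_G(s)}$ steps. Every inconsistent network on $\mathcal H$ has a refutation within the same bounds.*
2. *Over every positive commutative semiring, every program with $S$ registers that computes $Z$ has at least $K^{\tau_G(s)}/(\log K)^C$ steps.*
3. *There is an inconsistent network on $\mathcal H$, independent of $S$, all of whose refutations with $S$ registers have at least $K^{\tau_G(s)}/(\log K)^C$ steps.*

Part 1 is proved in Section 3.2, and parts 2 and 3 in Section 5. By Proposition 3 below, multiplying $S$ by a constant changes $K^{\tau_G(s)}$ by at most a constant factor, so the bounds match up to polylogarithmic factors.

### 3.1 From Tree-Decompositions to Plans

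We use two simple operations on plans.

- *Restriction.* A plan for $G$ gives a plan for any subgraph. Intersect the separations with its vertex set, and whenever a separation becomes improper, continue with a child that contains all remaining variables. Space and cost do not increase. If a removed variable has weight 0 at the root, the cost drops by at least 1.
- *Extension.* A plan for $G-v$ gives a plan for $G$ when $v$ is added to every node with weight 0. The space is unchanged and the cost rises by 1.

A *dissection* of a tree-decomposition deletes an edge of the tree and then dissects the two resulting subtrees, until single nodes remain. The subtrees that arise, including the whole tree, are its *pieces*. If $tt'$ is the edge deleted from the piece $P$, put $A(P)=\chi(t)\cap\chi(t')$.

**Proposition 1** *Suppose the pieces of a dissection have weights $u_P:V\to[0,1]$ such that $u_{P'}\le u_P$ whenever $P'\subseteq P$, $u_P(A(P))\le s$ for every piece with an edge, and $u_t(\chi(t))=0$ for every single node $t$. Then $G$ has a plan of space at most $s$ and cost at most $\max_t(n-u_t(V))$. It is integral if all the $u_P$ are.*

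*Proof.* Let $V(P)$ be the union of the bags of $P$. By induction on $P$, we build a plan for every graph $G'$ on $V(P)$ that has $(P,\chi)$ as a tree-decomposition. It uses only weights of pieces inside $P$, and only weights of single nodes at its leaves.

A single node gives a leaf. Otherwise let $P_1,P_2$ be the two parts of $P$. Then $(V(P_1),V(P_2))$ is a separation of $G'$ with separator $A(P)$, and the $(P_i,\chi)$ are tree-decompositions of its sides. If the separation is proper, join the plans of the sides under a root with weights $u_P$. If not, some $(P_i,\chi)$ is a tree-decomposition of $G'$ itself, and induction applies. □

**Proposition 2** *The least cost of an integral plan of space at most $k-1$ is $td_k(G)$.*

*Proof.* The least cost obeys the three rules defining $td_k$. The second rule is extension. For the third, join plans of the two sides under a root whose weights are all 1, or use restriction if the separation is improper. Hence the least cost is at most $td_k(G)$.

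Conversely, take such a plan of cost $\gamma$, and let $Z_p$ be the set of variables of weight 0 at $p$. Induction from the leaves, using the three rules, gives $td_k(G_p-Z_p)\le\gamma-|Z_p|$. At the root this implies $td_k(G)\le\gamma$. □

**Proposition 3**

1. *$\tau_G$ is computable, non-increasing and piecewise linear with finitely many pieces. For $\delta\ge0$, $\tau_G(s)\le\tau_G(s+\delta)+n\delta$.*
2. *For every integer $k>s$, $\tau_G(s)\ge(1-s/k)\,td_k(G)$. Also $\tau_G(s)\le td_{\lfloor s\rfloor+1}(G)$. In particular $\tau_G(0)=td(G)$.*
3. *$w^*+1\le\tau_G(s)\le n$, and $\tau_G(s)=w^*+1$ for $s\ge w^*$.*

*Proof.* (1) A path from the root of a plan has at most $n$ nodes, so there are finitely many trees of separations. For each of them, the best weights solve a linear program that has $s$ on its right-hand side and is always feasible.

For the inequality, take a plan of space at most $s+\delta$ and replace each weight $u$ by $\max(u-\delta,0)$. On any separator, either some weight drops by $\delta$ or all weights become 0. So the space is at most $s$, and the cost rises by at most $n\delta$.

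(2) Round weights greater than $s/k$ to 1 and all others to 0. Every separator then has fewer than $k$ variables of weight 1. A variable rounded to 0 at a leaf contributed at least $1-s/k$ to the cost of that leaf. Both inequalities now follow from Proposition 2.

(3) The one-node plan costs $n$. The sets $V_p$ at the leaves of any plan are the bags of a tree-decomposition. This follows by induction, since a separator is a clique on both sides and therefore lies in a bag on each side. A leaf $p$ costs at least $|V_p|$, which gives the lower bound.

For equality, take an optimal tree-decomposition in which no bag contains an adjacent bag, so that its separators have at most $w^*$ variables. Apply Proposition 1 to any dissection, with all weights 1 except that $u_t$ vanishes on $\chi(t)$. □

### 3.2 Searching Along a Plan

Figure 1 gives the algorithm. A call receives a plan node $p$, a box $I$, a clique $O$ of $G_p$, and a set $\Phi$ of tables whose scopes are cliques of $G_p$. For each $a\in I_O$ it returns the sum of $\bigotimes_{f\in\Phi}f(x)$ over all $x\in I_{V_p}$ with $x_O=a$. The initial call has the root, the full box, $O=\emptyset$ and the input tables.

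> **procedure** SOLVE$(p,I,O,\Phi)$
>
> 1. **OR step.** If some $v\in V_p$ has $|I_v|>b$, where $b=\lceil K^{u_p(v)}\rceil$, divide $I_v$ into $\lceil|I_v|/b\rceil$ consecutive blocks of length at most $b$. Call SOLVE$(p,I',O,\Phi)$ on each resulting box $I'$ in turn. If $v\in O$, return the concatenation of the results. Otherwise keep a running sum of the results and return it.
> 2. **Leaf step.** Otherwise, if $p$ is a leaf, $I_{V_p}$ is a single point. Return the product of the tables in $\Phi$ at that point.
> 3. **AND step.** Otherwise name the children $q,r$ so that $O\subseteq V_q$. Let $\Phi_r$ consist of the tables whose scopes are not contained in $V_q$. Compute and cache $g=$ SOLVE$(r,I,A_p,\Phi_r)$. Return SOLVE$(q,I,O,(\Phi\setminus\Phi_r)\cup\{g\})$ and discard $g$.
>
> **end procedure**

Figure 1: AND/OR search with split domains.

THEOREM **2** *Given a plan of space $\sigma$ and cost $\gamma$, SOLVE computes $Z$ over any commutative semiring with $O(n^22^nK^\sigma)$ registers and $O(n^2(m+n^2)2^{n^2}K^\gamma)$ steps. For integral plans the factors $2^n$ and $2^{n^2}$ can be omitted. Every inconsistent network has a refutation within the same bounds.*

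*Proof.* A clique lies within one side of any separation, so the AND step is well defined. Correctness follows from distributivity.

*Memory.* The recursion has depth at most $n(n+1)$, and each call holds at most two tables. The scope of a computed table is empty or is some $A_p$. In the latter case the table is created under the AND step at $p$, when $|I_v|\le\lceil K^{u_p(v)}\rceil$ for all $v\in A_p$. It therefore has at most $2^nK^\sigma$ entries.

*Time.* Let $p'$ be the parent of $p$, with weights 1 above the root. An OR step on $v$ at $p$ creates at most $\lceil K^{u_{p'}(v)-u_p(v)}\rceil$ blocks. Multiplying along a path of the plan, each leaf of the plan receives at most $2^{n^2}K^\gamma$ leaf steps. For integral plans the ceilings here and in the memory bound are exact.

A call returns at most as many entries as there are leaf steps below it, and its caller spends $O(1)$ steps per entry. A leaf step multiplies at most $m+n$ entries. So the total time is $O(m+n^2)$ per leaf step.

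It remains to show that a plan has at most $2n^2$ leaves. We claim that if $O$ is a clique of $G_p$ and $a=|V_p\setminus O|\ge1$, then there are at most $(2a-1)n+|O|$ leaves below $p$. Suppose $p$ is an inner node and $O\subseteq V_q$, and use the clique $A_p$ for the other child. If $V_q=O$, then $q$ is a leaf and $|A_p|<|O|$, so the claim follows by induction. Otherwise induction on both children gives at most $(2a-2)n+|O|+|A_p|$ leaves, which also suffices.

*Refutations.* Run SOLVE over the Boolean semiring. With each zero entry $a$ returned by a call, keep the no-good $\{x\in I:x_O=a\}$. At a leaf step, a zero product has a zero factor, whose axiom or cached no-good contains $I$. A zero entry of a running sum merges two boxes whose union is a box. Concatenations and AND steps pass no-goods on unchanged. The initial call produces $[K]^V$. □

Applying Theorem 2 to an optimal plan proves part 1 of Theorem 1.

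## 4 From Computations to Plans

We now isolate the property of a computation that yields a plan. A *record* of length $T$ consists of two lists of partial assignments, $\mathrm{Step}(c)$ and $\mathrm{Mem}(c)$, for each $c\in[T]$. They will describe what step $c$ works on and what is in memory after it. A list *fixes* a set $A$ in $x\in[K]^V$ if it contains a restriction of $x$ whose domain includes $A$.

DEFINITION **2 (timed decomposition)** *Given a record, a timed decomposition for $x$ is a tree-decomposition $(\mathcal T,\chi)$ of $G$ with a time $\theta(t)\in[T]$ at each node, such that:*

- *(T1) $\mathrm{Step}(\theta(t))$ fixes $\chi(t)$ in $x$, for every node $t$.*
- *(T2) $\mathrm{Mem}(c)$ fixes $\chi(t)\cap\chi(t')$ in $x$, whenever $tt'$ is an edge and $\theta(t)\le c<\theta(t')$.*

The decomposition may be different for each $x$.

**Dissection by time.** Let $h=\lceil\log T\rceil$. The *level* of an edge $tt'$ is the least $\ell\in\{0,\dots,h\}$ with $\lfloor\theta(t)/2^\ell\rfloor=\lfloor\theta(t')/2^\ell\rfloor$. Dissect $\mathcal T$ by always deleting an edge of maximum level, breaking ties by a fixed order. Let $\ell_P$ be the maximum level in the piece $P$, with $\ell_P=0$ for a single node. Since $P$ is connected,

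$$Y_P=\lfloor\theta(t)/2^{\ell_P}\rfloor$$

is the same for all $t\in P$. If $\ell_P\ge1$, the times of the deleted edge lie in opposite halves of the interval specified by $Y_P$. Hence, by (T2),

$$\mathrm{Mem}(c_P)\text{ fixes }A(P)\text{ in }x,\qquad\text{where }c_P=2^{\ell_P}Y_P+2^{\ell_P-1}-1.\tag{1}$$

THEOREM **3** *Suppose every Step list has at most $L$ members, every Mem list has at most $M$ members, where $M\ge L$, and every $x\in[K]^V$ has a timed decomposition. Then, for a constant $C$ depending only on $\mathcal H$,*

$$K^{\tau_G(\log_KM)}\le C\,L\,T\,(\log2T)^{2m}.$$

*Proof.* We first make the decompositions small. For each scope, mark one node whose bag contains it. Repeatedly delete unmarked leaves and suppress unmarked nodes of degree two. The result is a tree-decomposition with at most $2m$ nodes.

Condition (T2) survives this process. Indeed, suppose $t''$ is suppressed between $t$ and $t'$, and $\theta(t)\le c<\theta(t')$. Then either $\theta(t)\le c<\theta(t'')$ or $\theta(t'')\le c<\theta(t')$, and $\chi(t)\cap\chi(t')\subseteq\chi(t'')$.

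Fix one small decomposition for each $x$. There are at most $C(\log2T)^{2m}$ possibilities for the tree, its bags and the levels of its edges. So one possibility is shared by a set $\Omega$ of assignments with

$$|\Omega|\ge K^n\big/\big(C(\log2T)^{2m}\big).$$

Let $X$ be uniform on $\Omega$. The dissection by time and the numbers $\ell_P$ are now fixed, while the $Y_P$ are functions of $X$. Order the variables arbitrarily and define, with entropy $H$ in base $K$,

$$u_P(v)=H(X_v\mid X_{<v},Y_P)\in[0,1].$$

If $P'\subseteq P$, then $Y_{P'}$ determines $Y_P$, so $u_{P'}\le u_P$. The chain rule, together with the fact that conditioning does not increase entropy, gives

$$u_P(A)\le H(X_A\mid Y_P)\ \text{ for all }A\subseteq V,\qquad u_P(V)=H(X\mid Y_P).\tag{2}$$

Let $P$ be a piece with an edge. Given $Y_P$, the restriction $X_{A(P)}$ has at most $M$ possible values. This follows from (1) if $\ell_P\ge1$, and from (T1) and $L\le M$ if $\ell_P=0$. By (2),

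$$u_P(A(P))\le\log_KM.$$

For a single node $t$ we have $Y_t=\theta(t)$. By (T1) and (2),

$$u_t(\chi(t))\le\log_KL,\qquad u_t(V)\ge H(X)-H(\theta(t))\ge\log_K|\Omega|-\log_KT.$$

Now reset each $u_t$ to zero on $\chi(t)$. Proposition 1 gives a plan of space at most $\log_KM$ and cost at most

$$n-\log_K|\Omega|+\log_KT+\log_KL.$$

The bound on $|\Omega|$ completes the proof. □

## 5 Lower Bounds for Programs and No-Good Learning

A Boolean program or a refutation may use a constraint many times, with unrelated values of its variables. It therefore need not display a tree-decomposition of $G$ in any direct way. We force it to contain one by building the hard inputs from a single inconsistent network. Throughout this section, constants depend only on $\mathcal H$.

### 5.1 A Universal Inconsistent Network

Consider networks $Q$ on $\mathcal H$ with arbitrary finite domains $Q_v$, regarded as disjoint, and relations $Q_e\subseteq\prod_{v\in e}Q_v$. A *homomorphism* maps values to values of the same variable and allowed tuples to allowed tuples. The *microstructure* of $Q$ is the graph on all its values that joins two values when they occur in a common allowed tuple.

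The next statement is an instance of restricted homomorphism duality [Nešetřil & Ossona de Mendez2008]. We adapt that argument to networks. It rests on the following theorem [Nešetřil & Ossona de Mendez2006]: for every $n$ there is $N\ge n$ such that every graph of tree-width less than $n$ has an $N$-coloring in which any $n$ color classes induce a subgraph with a legal forest having at most $n$ nodes on each root path.

**Proposition 4** *There is an inconsistent network $B$ on $\mathcal H$, with a common domain $D$ of size $d\ge2$, such that every inconsistent network $Q$ on $\mathcal H$ whose microstructure has tree-width less than $n$ has a homomorphism to $B$.*

*Proof.* Color the microstructure of $Q$ as above. For a set $J$ of $n$ colors, let $Q^J$ be the subnetwork induced by the values with colors in $J$. Take a legal forest for it with at most $n$ nodes on each root path. Every allowed tuple lies on one such path.

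Label each value by its variable and by the tuples of which it is the lowest member, describing a tuple by its scope and the depths of its members. The number of possible labels is bounded. If two sibling subtrees, or two whole trees, are isomorphic as labeled rooted trees, folding one onto the other is a homomorphism. When no fold remains, the forest has bounded size, by induction on its height. Thus there is a homomorphism $\varphi_J:Q^J\to Q^J$ whose image has bounded size.

The *signature* of a value $q$ consists of its variable, its color, and the values $\varphi_J(q)$ for all $J$ containing its color. Identify values with equal signatures, and allow the images of allowed tuples. This gives a network $\bar Q$ of bounded size and a homomorphism $Q\to\bar Q$.

Suppose $\bar Q$ had a solution. Its colors would lie in some $J$. Each of its tuples comes from an allowed tuple of $Q^J$, so the $J$-entries of its signatures would form a solution of $Q$. Hence $\bar Q$ is inconsistent.

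Let $B$ be the disjoint union of all inconsistent networks within this size bound, up to isomorphism, padded with unused values to equalize the domains. It is inconsistent because $G$ is connected. □

We take $D=[d]$.

DEFINITION **3 (derivation)** *A derivation is a finite rooted tree in which each node $z$ has a set $A_z\subseteq V$ and a relation $R_z\subseteq D^V$, membership in which depends only on the variables in $A_z$, such that:*

- *At a leaf, either $R_z=D^V$, or there is a scope $e\subseteq A_z$ with $R_z\supseteq\{b:b_e\in B_e\}$.*
- *At an inner node, $R_z$ contains the intersection of the relations of the children.*
- *The relation at the root is empty.*

*We write $\beta_z$ for the union of $A_z$ and the sets of the children of $z$.*

**Proposition 5** *The tree of any derivation carries a tree-decomposition $\chi$ of $G$ with $\chi(z)\subseteq\beta_z$ for every node $z$, and $\chi(z)\cap\chi(z')\subseteq A_z$ whenever $z'$ is the parent of $z$.*

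*Proof.* Take all pairs $(z,v)$ with $v\in\beta_z$. Identify $(z,v)$ with $(z',v)$ when $z'$ is the parent of $z$ and $v\in A_z$. The classes $[z,v]$ are the values of $v$ in a network $Q$. For each leaf $z$ of the second kind, with scope $e$, allow the tuple $([z,v])_{v\in e}$.

The bags $\{[z,v]:v\in\beta_z\}$ form a tree-decomposition of the microstructure of $Q$, so its tree-width is less than $n$.

Suppose $Q$ is inconsistent, and let $\varphi:Q\to B$ be a homomorphism. We claim that $R_z$ contains every $b$ with $b_v=\varphi([z,v])$ for all $v\in A_z$. This is clear at leaves. At an inner node we may assume that $b$ agrees with $\varphi$ on all of $\beta_z$. Then $b$ lies in the relations of the children by induction, and hence in $R_z$. At the root the claim is a contradiction.

So $Q$ has a solution $(q_v)_{v\in V}$. Put

$$\chi(z)=\{v\in\beta_z:[z,v]=q_v\}.$$

Each class occupies a nonempty subtree. Each scope lies in the bag of the leaf that allowed the solution's tuple. Finally, in a tree, $[z,v]=[z',v]$ can hold for a node and its parent only if $v\in A_z$. □

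In both applications, the nodes of a derivation will be copies of steps, timed by their step numbers, and children will be operands. To obtain a timed decomposition for $x$ from Proposition 5, it then suffices to check:

$(*)$ The Step list of each node $z$ fixes $\beta_z$ in $x$, and $\mathrm{Mem}(c)$ fixes $A_z$ in $x$ whenever the result of $z$ is in a register after step $c$.

### 5.2 Programs

*Proof of Theorem 1, part 2.* In a positive semiring, the map sending every nonzero element to 1 is a homomorphism onto the Boolean semiring. Applying it to the constants turns the program into a Boolean program for $Z$. We may assume $T\le K^n$, since $\tau_G\le n$. We use the approximation method of [Razborov1985, Alon & Boppana1987].

**Terms.** A *term* is a pair $(\alpha,R)$, where $\alpha$ is a partial assignment with values in $[K]$ and $R\subseteq D^V$ depends only on the domain of $\alpha$. We attach a set of terms to each step, in order. The *initial* terms of a step are as follows.

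- A load of $f_e(a)$ has the term $(a,\{b:b_e\in B_e\})$.
- The constant 1 has the term $(\emptyset,D^V)$, and the constant 0 has none.
- A disjunction has all terms of its operands.
- A conjunction has all terms $(\alpha_1\cup\alpha_2,R_1\cap R_2)$, where the $(\alpha_i,R_i)$ are terms of its two operands and $\alpha_1,\alpha_2$ are compatible.

Let $\rho=\lceil C_1\log K\rceil$ for a large constant $C_1$. Regard partial assignments as sets of variable-value pairs. Suppose $\rho$ terms have the same domain and the same relation $R$, and their assignments form a sunflower, meaning that all pairwise intersections equal one assignment $\alpha_0$. Replace these terms by $(\alpha_0,R_0)$, where $R_0$ consists of all $b$ that agree with some member of $R$ on the domain of $\alpha_0$. Repeat while possible. What remains are the terms of the step.

By the sunflower lemma [Erdős & Rado1960], any family of more than $j!(\rho-1)^j$ sets of size $j$ contains a sunflower with $\rho$ members. There are boundedly many domains and relations. So each step has at most $L_0=O(\rho^n)$ terms. It has at most $L=2L_0^2$ initial terms, and hence at most $L$ replacements.

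**Inconsistent inputs.** Choose a uniformly random map $\kappa:V\times[K]\to D$. Set $f_e(a)=1$ exactly when $(\kappa(v,a_v))_{v\in e}\in B_e$. This network is inconsistent because $B$ is.

A term $(\alpha,R)$ *fires* if the values $\kappa(v,\alpha_v)$ satisfy $R$. A replacement *fails* if its new term fires and none of its $\rho$ old terms does. Fix values of $\kappa$ on $\alpha_0$ that make the new term fire. The old terms then fire independently, each with probability at least $d^{-n}$, because their assignments are disjoint outside $\alpha_0$. Hence the probability that any replacement fails is at most

$$TL\,(1-d^{-n})^\rho<d^{-n},$$

provided $C_1$ and $K$ are large enough.

If no replacement fails, induction shows that a step has value 1 whenever one of its terms fires. A term with a nonempty relation fires with probability at least $d^{-n}$, and the last step always has value 0. Therefore every term of the last step has the empty relation.

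**Inputs with one solution.** Fix $x\in[K]^V$, and set $f_e(a)=1$ exactly when $a=x_e$. For each step of value 1, we choose a term whose assignment is a restriction of $x$.

Start with an initial term. At a load, take its only term. At a disjunction, take the chosen term of one operand of value 1. At a conjunction, combine the chosen terms of both operands, which are compatible because both agree with $x$. Then follow this initial term through the replacements. A replacement only shrinks the assignment and enlarges the relation.

The last step has value 1. Unfold the choices from it into a tree, letting $A_z$ and $R_z$ be the domain and relation of the chosen term. This is a derivation, and $\beta_z$ is the domain of the initial term used at $z$.

Let $\mathrm{Step}(c)$ list the assignments of the initial terms of step $c$. Let $\mathrm{Mem}(c)$ list the assignments of the terms of all steps whose results are in registers after step $c$. These lists do not depend on $x$, and they satisfy $(*)$. Theorem 3 applies with $M=SL$. By Proposition 3,

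$$K^{\tau_G(s)}\le L^nK^{\tau_G(\log_KM)}\le C\,L^{n+1}\,T\,(\log2T)^{2m}.$$

Both $L$ and $\log2T$ are polylogarithmic in $K$, which proves the bound. □

### 5.3 No-Good Learning

*Proof of Theorem 1, part 3.* Allow a tuple $a\in[K]^e$ exactly when its coordinatewise residue modulo $d$ lies in $B_e$. This network is inconsistent. Consider a refutation of it, where again we may assume $T\le K^n$.

Let $K'=\lfloor K/d\rfloor$. For $j\in[K']$, call $\{dj,\dots,dj+d-1\}$ the *window* with index $j$. A vector $x\in[K']^V$ selects one window per variable. For a box $I$, define

$$I^x=\{b\in D^V:(dx_v+b_v)_{v\in V}\in I\},\qquad R=D^V\setminus I^x.$$

If $I^x$ is empty, put $A=\emptyset$. Otherwise let $A$ consist of the variables whose selected window is not contained in $I_v$. The relation $R$ depends only on $A$. For $v\in A$, the selected window meets $I_v$ without being contained in it, so it contains an endpoint of $I_v$.

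Unfold the refutation from its last step, stopping at axioms and at boxes with $I^x=\emptyset$. The pairs $(A,R)$ form a derivation:

- A box with $I^x=\emptyset$ has $R=D^V$.
- Any other axiom on a scope $e$ has $A=e$, since $d\ge2$, and its relation excludes only a tuple outside $B_e$.
- If a box lies in the union of two boxes, its relation contains the intersection of their relations.
- The final box has $R=\emptyset$.

Let $\mathrm{Step}(c)$ list all partial assignments that give each variable in their domain the index of a window containing an endpoint of its interval in one of the boxes read or written by step $c$. There are at most three such boxes, so the list has at most $7^n$ members. Let $\mathrm{Mem}(c)$ contain the analogous partial assignments for each single box in a register after step $c$. It has at most $3^nS$ members. These lists satisfy $(*)$.

Apply Theorem 3 with domain size $K'$, $L=7^n$ and $M=7^nS$, and put $s'=\log_{K'}M$. If $S\le K^n$, then $s'\le s+O(1/\log K)$. Otherwise both $s$ and $s'$ exceed $n$, and $\tau_G(s')=\tau_G(s)$. In either case Proposition 3 gives

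$$(K')^{\tau_G(s')}=\Omega\big(K^{\tau_G(s)}\big),$$

and the bound follows. □

This completes the proof of Theorem 1.

## 6 Small Domains

The constant in Theorem 1 depends on the scopes, so the theorem says little about large models with, say, bi-valued variables. For sum-product programs we can remove this dependence at the price of polynomial slack.

THEOREM **4** *Let $\mathcal H$ and $K\ge2$ be arbitrary, and let $0<\varepsilon<1$. Suppose a program over $(\mathbb R_{\ge0},+,\times)$ computes $Z$ with $S$ registers and $T$ steps. Then there is an integral plan along which SOLVE uses*

$$O\big(n^2(2S/\varepsilon)^{1/\varepsilon}\big)\ \text{registers}\quad\text{and}\quad O\big(n^2(m+n^2)(2T)^{(1+\varepsilon)/(1-\varepsilon)}\big)\ \text{steps},$$

*where the implied constants are absolute.*

*Proof.* Each step computes a polynomial in the table entries with nonnegative coefficients. As in [Jerrum & Snir1982], the monomial $\prod_ef_e(x_e)$ has a *parse tree*. It starts at the last step, takes one operand of each sum and both operands of each product, and ends in nonzero constants and one load of each $f_e(x_e)$.

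Suppose step $c$ occurs in a parse tree for $x$. Let $E_c$ be the set of scopes loaded below it, and let $\partial_c$ be the set of variables occurring both in a scope of $E_c$ and in a scope outside $E_c$. Substituting any other monomial of step $c$ at this occurrence again gives a monomial of $Z$, since nothing cancels. Hence $E_c$ and the assignment $\alpha_c=x_{\partial_c}$ depend only on $c$.

Give a load of $f_e(a)$ the bag $e$, a constant the empty bag, a sum the bag $\partial_c$, and a product of $c_1,c_2$ the bag $\partial_{c_1}\cup\partial_{c_2}$. A variable then occupies exactly the smallest subtree connecting the loads that mention it. So each parse tree is a tree-decomposition, and the separator above step $c$ is $\partial_c$.

The assignment to the bag of $c$ depends only on $c$. Let it be the only member of $\mathrm{Step}(c)$. Let $\mathrm{Mem}(c)$ list the at most $S$ assignments $\alpha_{c'}$ of the steps in registers after $c$. Steps in no parse tree contribute nothing. Every $x$ now has a timed decomposition in which all edges have level at least 1.

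Put

$$\lambda=\varepsilon/2,\qquad k=\lceil\varepsilon^{-1}\log_K(S/\lambda)\rceil,\qquad\gamma=td_k(G).$$

Fix $x$ and descend through its dissection by time. Along each branch maintain a set $W$ of variables, initially empty.

- At a piece $P$ with $|A(P)\setminus W|\ge k$, *pay*: add to $W$ the domain of a member of $\mathrm{Mem}(c_P)$ that fixes $A(P)$ in $x$. Such a member exists by (1).
- At a single node $t$, add $\chi(t)$ to $W$.

After this update, give the piece weight 0 on $W$ and weight 1 elsewhere. Proposition 1 yields an integral plan of space at most $k-1$. By Proposition 2, some branch ends at a node $t$ with $|W|\ge\gamma$. If this branch pays $j$ times, then also $|W|\ge kj$.

The set $W$ and the assignment $x_W$ are determined by three items: the time $\theta(t)$, the non-increasing sequence of levels of the paying pieces, and $j$ positions in Mem lists. Indeed, the first two items determine the times $c_P$. There are at most $T\binom{h+j-1}{j}S^j$ such descriptions with $j$ payments. Each description that occurs agrees with a fraction

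$$K^{-|W|}\le K^{-(1-\varepsilon)\gamma}K^{-\varepsilon kj}\le K^{-(1-\varepsilon)\gamma}(\lambda/S)^j$$

of all assignments. Every assignment has a description, so

$$1\le TK^{-(1-\varepsilon)\gamma}\sum_{j\ge0}\binom{h+j-1}{j}\lambda^j=TK^{-(1-\varepsilon)\gamma}(1-\lambda)^{-h}.$$

Since $1-\varepsilon/2\ge2^{-\varepsilon}$ and $2^h\le2T$, we obtain $K^{(1-\varepsilon)\gamma}\le(2T)^{1+\varepsilon}$. Also $K^{k-1}\le(2S/\varepsilon)^{1/\varepsilon}$. Apply Theorem 2 to an integral plan of space at most $k-1$ and cost $\gamma$. □

Thus, for every fixed $\eta>0$, a polynomial-memory sum-product program of length $T$ can be replaced by polynomial-memory AND/OR search taking time $T^{1+\eta}\,\mathrm{poly}(n,m)$. This holds on every graph and for every domain size.

## 7 The Shape of the Tradeoff

### 7.1 Tree-Models

On trees, including the chains of hidden Markov models, the whole curve has a closed form.

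**Proposition 6** *If $G$ is a tree with at least two vertices and $0\le s\le1$, then*

$$\tau_G(s)=2+(1-s)(td(G)-2).$$

*Proof.* Fix an optimal legal tree. Suppose the current subtree of $G$ has more than one edge. Its inner vertices form a connected set, so one of them, $v$, is an ancestor of all the others in the legal tree. Lower the weight of $v$ to $s$ and separate at $v$. When a single edge $ab$ remains, zero the weights of $a$ and $b$.

Whenever a vertex $v$ was chosen on the way to $ab$, one of $a,b$ was an inner vertex. So all the chosen vertices lie with $a$ and $b$ on one root path of the legal tree. The cost is therefore at most $2+(1-s)(td(G)-2)$.

Conversely, let $s<1$ and take any plan of space at most $s$. Every $G_p$ is connected and has at least two vertices, by induction from the root. Rounding with $k=1$, as in Proposition 3, shows that some leaf has at least $td(G)$ variables of weight at most $s$. At least two of them have weight 0, which gives the matching bound. The case $s=1$ is part 3 of Proposition 3. □

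### 7.2 Split Domains versus Whole Variables

For integer $s$, the best integral plan costs $td_{s+1}(G)$, which is at most $(s+1)\tau_G(s)$ by Proposition 3. This factor cannot be improved.

THEOREM **5** *For every integer $s\ge1$ and every $\varepsilon>0$, some connected graph $G$ has*

$$td_{s+1}(G)\ge(s+1-\varepsilon)\,\tau_G(s).$$

*Proof.* Let $k=s+1$ and $r>k$, and let $G_0$ be a clique on $r$ vertices. Given $G_j$, put $\gamma=td_k(G_j)$. For $a\ge k$ and $N\ge0$, define $F(a,N)$ as follows. Take a clique $U$ on $a$ vertices. For every $k$-subset $A\subseteq U$, add $N$ copies of $G_j$ and join all their vertices to all of $A$. Put $G_{j+1}=F(r,r+\gamma)$.

*Split domains.* Give the vertices of $U$ weight $s/k$. Each set $A$ then has weight $s$, so the copies can be separated off one at a time. The remaining leaf $U$ costs $r$, which is at most $\tau_{G_j}(s)$ by Proposition 3. On the side of a copy, zero the weights of $A$ and follow an optimal plan for $G_j$. This costs $(r-k)/k+k+\tau_{G_j}(s)$. By induction,

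$$\tau_{G_j}(s)\le r+j(r/k+s).$$

*Whole variables.* We claim that

$$td_k(F(a,N))\ge\min(N,\ a-k+\gamma).$$

This is trivial for $N=0$. It holds for $a=k$ and $N\ge1$ because the graph contains $G_j$.

In the remaining case, note that $F(a,N)$ stays connected after deleting fewer than $k$ vertices. So every proper separation has a separator of size at least $k$, and an integral plan of space at most $k-1$ gives some variable weight 0 at its root. Removing that variable leaves a graph containing $F(a-1,N)$ or $F(a,N-1)$. Restriction and induction on $a+N$ prove the claim.

It follows that $td_k(G_j)\ge j(r-k)$. The ratio $j(r-k)/(r+j(r/k+s))$ approaches $k$ when first $j$ and then $r$ tends to infinity. □

### 7.3 When Memory $K^s$ Suffices

Rambaud proved that a class of graphs has bounded $td_k$ if and only if there is an $\ell$ such that, for every tree $F$ on $k$ vertices, no graph in the class has $F\,\Box\,P_\ell$ as a minor [Rambaud2025]. Here $F\,\Box\,P_\ell$ is the Cartesian product of $F$ with the $\ell$-vertex path. Part 2 of Proposition 3 turns this into a dichotomy for inference.

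**Corollary 1** *Fix $s\ge0$. The optimal time exponent $\tau_G(s)$ is bounded on a class of connected graphs if and only if there is an $\ell$ such that, for every tree $F$ on $\lfloor s\rfloor+1$ vertices, no graph in the class has $F\,\Box\,P_\ell$ as a minor.*

In particular, a long $w\times\ell$ grid has tree-width $w$ and exponent $w+1$ at $s=w$. For every $s<w$, its exponent tends to infinity with $\ell$.

## 8 Conclusions, Discussion, Related Work

For monotone programs and interval no-good learning, a single function of the primal graph gives the optimal time exponent at every memory exponent, and AND/OR search with split domains attains it. The AND/OR tree and the AND/OR graph are the two ends of this curve.

The restrictions in the statements are substantial. With subtraction, fast matrix multiplication already beats the exponent 3 on a triangle. We do not treat programs that branch on numerical values, approximate inference, or no-goods over arbitrary sets of values. The bounds are worst-case in the domain size, not in the number of nonzero table entries. We also do not count the cost of finding a plan, which includes computing tree-depth and tree-width as special cases.

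**Relationship with memory-bounded algorithms.** Combining conditioning with caching is the basis of recursive conditioning [Darwiche2001], of the hybrids in [Dechter & El Fattah2001], and of AND/OR cutset conditioning [Mateescu & Dechter2005]. A hierarchy of such plans for sum-product queries is developed in [Deeds et al.2025], whose results are upper bounds and comparisons between classes of plans. Trading time for space by processing values or assignments in groups also has precedents, in directed reachability [Barnes et al.1998] and in width-parameterized satisfiability [Allender et al.2014]. Our contribution is to optimize block sizes jointly with the decomposition and to prove that nothing in the two models does better. The integral version of our parameter is due to [Rambaud2025], where it is studied in structural graph theory.

**Relationship with monotone circuit complexity.** Tree-width, path-width and tree-depth give the exponents of monotone arithmetic circuits, branching programs and formulas for homomorphism polynomials [Komarath, Pandey & Rahul2023]. The closest memory-bounded result is [Komarath & Narayanan2026], which gives the exact exponent for monotone algebraic branching programs of each fixed constant width. Constant-width hierarchies for monotone arithmetic circuits appear in [Arvind, Joglekar & Srinivasan2009]. Theorem 1 covers memory growing as any power of $K$, general multiplications, and Boolean computation. Section 5.2 uses the classical sunflower approximators. A related use of sunflowers to pass from monotone circuits to narrow proofs appears in [de Rezende & Vinyals2025].

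**Relationship with proof complexity.** Superpolynomial time-space tradeoffs for resolution with superlinear space were proved for Tseitin formulas on particular graphs in [Beame, Beck & Impagliazzo2016]. The idea of recursively subdividing time and inspecting memory at the division points comes from that line of work. Their bounds concern Boolean clauses and growing graphs, so they are not directly comparable with part 3 of Theorem 1, which is exact for every fixed graph. Our derivations are a form of the constraint propagation proofs of [Atserias, Kolaitis & Vardi2004].

## References

[Allender et al.2014] Allender, E.; Chen, S.; Lou, T.; Papakonstantinou, P. A.; and Tang, B. 2014. Width-parametrized SAT: time-space tradeoffs. *Theory of Computing* 10:297–339.

[Alon & Boppana1987] Alon, N., and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7:1–22.

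[Arvind, Joglekar & Srinivasan2009] Arvind, V.; Joglekar, P. S.; and Srinivasan, S. 2009. On lower bounds for constant width arithmetic circuits. In *ISAAC 2009*, 637–646.

[Atserias, Kolaitis & Vardi2004] Atserias, A.; Kolaitis, P. G.; and Vardi, M. Y. 2004. Constraint propagation as a proof system. In *CP 2004*.

[Barnes et al.1998] Barnes, G.; Buss, J. F.; Ruzzo, W. L.; and Schieber, B. 1998. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing* 27:1273–1282.

[Beame, Beck & Impagliazzo2016] Beame, P.; Beck, C.; and Impagliazzo, R. 2016. Time-space trade-offs in resolution: superpolynomial lower bounds for superlinear space. *SIAM Journal on Computing* 45:1612–1645.

[Darwiche2001] Darwiche, A. 2001. Recursive conditioning. *Artificial Intelligence* 126:5–41.

[de Rezende & Vinyals2025] de Rezende, S. F., and Vinyals, M. 2025. Lifting with colourful sunflowers. In *CCC 2025*.

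[Dechter2004] Dechter, R. 2004. AND/OR search spaces for graphical models. Technical report, University of California, Irvine.

[Dechter & El Fattah2001] Dechter, R., and El Fattah, Y. 2001. Topological parameters for time-space tradeoff. *Artificial Intelligence* 125:93–118.

[Deeds et al.2025] Deeds, K.; Merkl, T. C.; Pichler, R.; and Suciu, D. 2025. The space-time complexity of sum-product queries. arXiv:2509.11920.

[Erdős & Rado1960] Erdős, P., and Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35:85–90.

[Jerrum & Snir1982] Jerrum, M., and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29:874–897.

[Komarath & Narayanan2026] Komarath, B., and Narayanan, R. 2026. Monotone bounded-width algebraic branching program complexity of coloured graph isomorphism polynomials. arXiv:2612.09744.

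[Komarath, Pandey & Rahul2023] Komarath, B.; Pandey, A.; and Rahul, C. S. 2023. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica* 85:2554–2579.

[Mateescu & Dechter2005] Mateescu, R., and Dechter, R. 2005. AND/OR cutset conditioning. In *IJCAI 2005*.

[Nešetřil & Ossona de Mendez2006] Nešetřil, J., and Ossona de Mendez, P. 2006. Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics* 27:1022–1041.

[Nešetřil & Ossona de Mendez2008] Nešetřil, J., and Ossona de Mendez, P. 2008. Grad and classes with bounded expansion III. Restricted graph homomorphism dualities. *European Journal of Combinatorics* 29:1012–1024.

[Rambaud2025] Rambaud, C. 2025. Excluding a rectangular grid. arXiv:2501.11617.

[Razborov1985] Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady* 31:354–357.
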